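# Dimension-Free Minimax Betting in Gaussian Predictive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor observes $X\sim N(\theta,r^{-1}I_n)$ and divides his wealth among $M$ assets whose payoffs are known nonnegative functions of an independent $Y\sim N(\theta,I_n)$. His regret is the expected loss of logarithmic growth relative to an investor who knows $\theta$. Guarantees based on the risk of a predictive density grow linearly in $n$ when $\theta$ is unconstrained.

We show that for $r\ge1$ an explicit rule has regret at most $(\log M)/\sqrt r$, for every $n$, every $\theta$ and all payoffs. Over $T$ independent periods in which the Gaussian vectors are observed, the total regret can be held to $\lceil\sqrt T\rceil\log M$. For the worst market, both bounds are exact to first order when $r$, or $T$, tends to infinity more slowly than every power of $M$.

For mutually exclusive bets, the worst-case minimax regret is $(1+o(1))(\log M)/\max(1,r)$ as $M\to\infty$. For bets on the largest coordinate of $Y$, with $r$ fixed, it is $(1+o(1))(\log M)/(1+r)$. The constant of sparse predictive density estimation thus appears without a sparsity assumption.

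## 1 Introduction and main results

We work in the following model.

**Orthogonal Gaussian Predictive Model**

$$\text{Past: } X\sim N(\theta,\,r^{-1}I_n),\qquad \text{Future: } Y\sim N(\theta,\,I_n).$$

The two vectors are independent given the unknown $\theta\in\mathbb R^n$. The known number $r>0$ is the ratio of future to past variance. When $r$ is an integer, $X$ is the average of $r$ past copies of $Y$.

Mukherjee (2013, Chapter 1) motivates predictive density estimation in this model by log-optimal betting (Kelly 1956). There $Y$ holds the performances of the horses in a race, the increments of a log price, or the values of a curve. Bets are placed on finitely many prespecified events or options, which may overlap.

Following Barron & Cover (1988), the growth lost by not knowing $\theta$ is bounded by the Kullback–Leibler risk of a predictive density for all of $Y$. Over $\mathbb R^n$ the minimax value of that risk is $\frac n2\log(1+r^{-1})$ (Liang & Barron 2004). The high-dimensional theory has therefore concentrated on structured parameters. For $s$-sparse vectors with $s\to\infty$, $s/n\to0$ and $r$ fixed, the value is asymptotically $(1+r)^{-1}s\log(n/s)$ (Mukherjee 2013, Mukherjee & Johnstone 2015). Bayes and adaptive procedures are studied by Mukherjee & Johnstone (2022), Ročková (2023) and Zhai & Ročková (2026).

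A second line of work makes no distributional assumption and pays instead for the number $M$ of assets.

- Universal portfolios have regret of order $M\log T$ over $T$ periods (Cover 1991, Ordentlich & Cover 1998, Jézéquel, Ostrovskii & Gaillard 2022).
- Soft-Bayes has regret of order $\sqrt{MT\log M}$ (Orseau, Lattimore & Legg 2017).
- The order $\sqrt{T\log M}$ of Helmbold, Schapire, Singer & Warmuth (1998) requires bounded ratios between payoffs, which excludes bets that can pay nothing.
- For $M$ exclusive outcomes and $r$ independent past outcomes, Laplace's rule guarantees $\log\{1+(M-1)/(r+1)\}$; see Mourtada (2025).

For general payoffs and unconstrained $\theta$, the first approach thus needs a history of length proportional to $n$, and the second one of length proportional to $M$.

### 1.1 Our contributions

We treat the betting problem itself as a minimax problem. A history of length $(\log M/\delta)^2$ suffices for regret $\delta\le\log M$ in every market and every dimension. For exclusive bets, length $(\log M)/\delta$ suffices. For fixed $\delta$ and $M\to\infty$, both lengths are also necessary in the worst market, including the constant.

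### 1.2 Description of the main results

**Notation and preliminaries**

A *market* is a measurable map $g=(g_1,\dots,g_M):\mathbb R^n\to[0,\infty)^M\setminus\{0\}$, with $M\ge2$. A *portfolio* is a probability vector $b$ on the assets, and it multiplies wealth by $\langle b,g(Y)\rangle$.

Ratios of wealths are unchanged when $g$ is divided by $\sum_wg_w$. With that normalization, put

$$G(\theta,b)=\mathbb E_\theta\log\langle b,g(Y)\rangle,\qquad \Delta(\theta,b)=\max_{c}G(\theta,c)-G(\theta,b).$$

The maximum exists by upper semicontinuity and lies in $[-\log M,0]$. The *minimax regret* of the market is

$$R(g,r)=\inf_{\hat b}\ \sup_{\theta\in\mathbb R^n}\ \mathbb E_\theta\,\Delta(\theta,\hat b(X)).$$

A market is *exclusive* if $g_w=o_w\mathbf 1_{A_w}$, where the odds $o_w$ are positive and the sets $A_w$, some possibly empty, partition $\mathbb R^n$. Then $\Delta(\theta,b)$ is the Kullback–Leibler divergence $D(p(\theta)\|b)$, where $p_w(\theta)=P_\theta(Y\in A_w)$. This is the problem of probability forecasting for prespecified events.

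Let $V(M,r)$ be the supremum of $R(g,r)$ over all $n$ and all markets with $M$ assets. Let $V_{\rm ex}(M,r)$ be the same supremum over exclusive markets.

We write $L=\log M$ and denote entropy by $H$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\tilde\Phi=1-\Phi$.

**Results**

**Theorem 1.1.** *For all $M\ge2$ and $r\ge1$,*

$$V(M,r)\le\frac{\log M}{\sqrt r}.$$

*If $M\to\infty$, $r\to\infty$ and $\log r=o(\log M)$, then $V(M,r)\sim(\log M)/\sqrt r$.*

For fixed $r$ we have finer bounds. Put $c_-(r)=c_+(r)=1$ for $r\le1$. For $r>1$, let $K\ge1$ be the integer with $K(K-1)<r\le K(K+1)$, and put

$$\lambda(r)=\frac{2}{1+\sqrt{1+4r}},\qquad c_-(r)=\max\Big\{\frac1r,\lambda(r)\Big\},\qquad c_+(r)=\frac{(2K-1)r-K(K-1)}{r\,\{r+K(K-1)\}}.$$

**Theorem 1.2.** *For all $M\ge 2$ and $r>0$, $V(M,r)\le c_+(r)\log M$. For fixed $r$ and $M\to\infty$, $V(M,r)\ge(c_-(r)-o(1))\log M$. In particular,*

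$$\lim_{M\to\infty}\frac{V(M,r)}{\log M}=\begin{cases}1,&0<r\le1,\\ 1/r,&1\le r\le2,\\ 1/(K+1),&r=K(K+1),\ K=1,2,\dots\end{cases}$$

For the other fixed values of $r$ we do not determine the limit. There the two bounds differ by a factor of at most $1+1/K$.

In the sequential problem, $Y_1,\dots,Y_T$ are independent $N(\theta,I_n)$ vectors and the horizon $T$ is known. The portfolio $\hat b_i$ may depend on $Y_1,\dots,Y_{i-1}$. Define $V_{\rm seq}(M,T)$ like $V(M,r)$, using the total regret $\sum_{i\le T}\mathbb E_\theta\Delta(\theta,\hat b_i)$.

**Theorem 1.3.** *For all $M\ge2$ and $T\ge1$, $V_{\rm seq}(M,T)\le\lceil\sqrt T\rceil\log M$. If $M\to\infty$, $T\to\infty$ and $\log T=o(\log M)$, then $V_{\rm seq}(M,T)\sim\sqrt T\log M$.*

Exclusive bets admit a faster rate, and their constant can be found for every $r$.

**Theorem 1.4.** *For all $M\ge2$ and $r>0$, $V_{\rm ex}(M,r)\le(\log M)/\max(1,r)$. The ratio of the two sides tends to one as $M\to\infty$, uniformly in $r>0$. For $r>1$, the upper bound is achieved by the forecast*

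$$\hat b_w(X)\ \propto\ \Big[N\big(X,(1-r^{-1})I_n\big)(A_w)\Big]^{1-1/r}.\tag{1.1}$$

The *Win market* is the exclusive market with $n=M$ in which bet $w$ pays when $Y_w$ is the largest coordinate.

**Theorem 1.5.** *For fixed $r>0$ and $M\to\infty$, the Win market has $R(g,r)\sim(1+r)^{-1}\log M$.*

This is the sparse minimax formula evaluated at $s=1$, although $\theta$ ranges over all of $\mathbb R^M$.

**New phenomena**

The best invariant predictive density is flatter than the law of $Y$, with variance $1+r^{-1}$. Rule (1.1) starts from a *sharper* density and flattens the event probabilities afterwards. It is the optimal bet under that density, at equal odds, for an investor with constant relative risk aversion $r/(r-1)$. This gives a minimax justification for a specific departure from full Kelly betting.

Allowing events to overlap changes the worst-case rate from $r^{-1}$ to $r^{-1/2}$. Cash and bets on independent events are already enough to produce the slower rate.

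### 1.3 Organization of the paper

Section 2 outlines the proofs. Section 3 contains the lower bounds and Section 4 constructs the strategies. Section 5 assembles the theorems.

## 2 Proof overview

We match the Bayes regret of a prior with the maximal regret of a rule. The *Bayes regret* of a prior is the infimum over rules of the regret averaged over that prior, and it is a lower bound for $R(g,r)$.

Since $\Delta(\theta,\cdot)$ is convex, a randomized rule can be replaced by its conditional mean given $X$. Adding noise to $X$ therefore shows that $R(g,r)$ is nonincreasing in $r$.

The main lower bounds use sparse two-point priors, as in Mukherjee (2013, Chapter 4). Here the nonzero coordinates are weak and numerous. An investor who knows them can diversify over them, while the few that $X$ reveals almost never pay.

The upper bound uses the portfolio iteration of Cover (1984), whose progress can be measured in relative entropy (Csiszár & Tusnády 1984). A step of that iteration requires expectations under the unknown law of $Y$, and these may be very small. We replace them by unbiased Gaussian estimates.

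The key step is Lemma 4.2. It shows that the replacement costs only the entropy of the optimal portfolio divided by $\tau-1$, where $\tau$ is the sample size used in the step. It rests on the reverse hypercontractive inequality of Borell (1982), whose usefulness in information theory was demonstrated by Liu, van Handel & Verdú (2020).

Splitting a Gaussian observation by adding noise (Nemirovski 2000) and averaging successive predictions (Yang & Barron 1999) are standard devices. A local precursor of Theorem 1.4 is the fact that a $k$-bit function of a standard Gaussian shift has Fisher information of trace $O(k)$ (Barnes, Han & Özgür 2020).

## 3 Bayes regret and lower bounds

We use the standard inequalities

$$\frac{\phi(u)}{1+u}\le\tilde\Phi(u)\le\min\Big\{e^{-u^2/2},\frac{\phi(u)}u\Big\},\qquad u>0.\tag{3.1}$$

### 3.1 Two-point priors

Let $\theta_1,\dots,\theta_n$ be independent, equal to $\nu>0$ with probability $\epsilon\le\frac12$ and to $0$ otherwise. Call $j$ a *spike* if $\theta_j=\nu$. Fix $t>\nu$, and say that $j$ *fires* if $Y_j>t$. Put

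$$p_0=\tilde\Phi(t),\qquad p_1=\tilde\Phi(t-\nu),\qquad J=n\epsilon p_1 .$$

Thus $J$ is the expected number of firing spikes. We will specify $J>1$ and let it determine $\epsilon$.

Let $\kappa=\sqrt{6\log J}$. A spike is *exposed* if $X_j>\nu+\kappa/\sqrt r$, and *hidden* otherwise. Define

$$a_j=P(j\text{ is a hidden spike}\mid X),\qquad \Lambda=\exp\big(r\nu^2/2+\sqrt r\,\nu\kappa\big).$$

**Lemma 3.1.**

*(a) The $a_j$ are independent and identically distributed, with $\mathbb Ea_j\le\epsilon$ and $a_j\le2\epsilon\Lambda$. Given $X$, the probability that $j$ is a hidden spike and fires is $p_1a_j$.*

*(b) The event $\mathcal E$ that some exposed spike fires has probability at most $J^{-2}$.*

*(c) $\log(p_1/p_0)\ge\nu t-\nu^2/2$.*

*Proof.* The variable $a_j$ depends only on $X_j$ and vanishes when $X_j>\nu+\kappa/\sqrt r$. Below that point the likelihood ratio $\exp(r\nu X_j-r\nu^2/2)$ is at most $\Lambda$. Together with the conditional independence of $X$ and $Y$, this gives (a).

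The expected number of exposed spikes that fire is $J\tilde\Phi(\kappa)\le J^{-2}$, which gives (b). For (c), integrate $\phi(y-\nu)\ge e^{\nu t-\nu^2/2}\phi(y)$ over $y>t$. ∎

### 3.2 Overlapping events

**Proposition 3.2.** *Fix $\eta\in(0,1)$. Let $M\to\infty$, with $r\ge1$ and $\log r=o(L)$. There are markets with $M$ assets, and priors, whose Bayes regret is at least $(1-\eta-o(1))\lambda(r)L$.*

*Proof.* Take $n=M-1$. The assets are cash, $g_M=1$, and the bets $g_j=p_0^{-1}\mathbf 1\{Y_j>t\}$ for $j\le n$. We use these unnormalized payoffs, which shifts all growth rates at a given $\theta$ by the same finite amount.

The number $\lambda=\lambda(r)$ satisfies $r\lambda^2=1-\lambda$ and $1/(2\sqrt r)\le\lambda<1$. Choose

$$t^2=\frac{2(1-\eta)L}{2-\lambda},\qquad \nu=\lambda t,\qquad J=rL.$$

Then

$$\tfrac12(r\nu^2+t^2)=(1-\eta)L,\qquad \nu t-\tfrac12\nu^2=(1-\eta)\lambda L.\tag{3.2}$$

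We have $J=M^{o(1)}$ and $\sqrt r\nu\kappa=o(L)$. By (3.1) and (3.2),

$$\frac{\epsilon\Lambda p_1}{p_0}=\frac{J\Lambda}{np_0}\le M^{-\eta+o(1)}.\tag{3.3}$$

In particular $\epsilon\to0$. Put $\gamma=\log(p_1/p_0)$. For large $M$, Lemma 3.1(c) and (3.1) give

$$(1-\eta)\lambda L\le\gamma\le\log(1/p_0)\le L.$$

*The investor who sees $X$.* For any rule, let $S=\langle\hat b(X),g(Y)\rangle$, so that $S\le1/p_0$. Let $S'$ be the same sum with the terms of the exposed spikes deleted.

By Lemma 3.1(a), the conditional mean given $X$ of $g_j\mathbf 1\{j\text{ is not an exposed spike}\}$ is at most $1+a_jp_1/p_0$. Hence $\mathbb ES'\le1+M^{-\eta+o(1)}$ by (3.3).

Off $\mathcal E$ we have $S=S'$, so $\log S\le S'-1+(1+L)\mathbf 1_{\mathcal E}$. Therefore

$$\mathbb E\log S\le M^{-\eta+o(1)}+(1+L)J^{-2}=o(\lambda L).\tag{3.4}$$

*The investor who knows $\theta$.* Let $s$ be the number of spikes. If $s<n\epsilon/2$, he holds cash. By Chebyshev's inequality this happens with probability at most $4/(n\epsilon)\le4/J$.

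Otherwise he keeps $1/J$ in cash and spreads the rest evenly over the spikes. His payoff is

$$J^{-1}+(1-J^{-1})e^{\gamma}U,\qquad U=\frac{\#\{\text{firing spikes}\}}{sp_1}.$$

Given $\theta$, the variable $U$ has mean $1$ and variance at most $2/J$. So $U<\frac12$ has probability at most $8/J$, and on that event the log payoff is at least $-\log J\ge-L$.

On $\{U\ge\frac12\}$ use $\log U\ge(U-1)-(U-1)^2$, and note that $\mathbb E[(U-1)\mathbf 1\{U\ge\frac12\}\mid\theta]\ge0$. Altogether his expected log payoff is at least $\gamma-O(L/J)$.

Since $L/J=1/r=o(\lambda L)$, subtracting (3.4) proves the proposition. ∎

### 3.3 Exclusive events

Divide $n=MN$ horses into $M$ stables of size $N$. Let $W$ be the stable containing the largest $Y_j$, and bet on $W$. The case $N=1$ is the Win market.

**Proposition 3.3.** *Fix $r$ and let $M\to\infty$.*

*(a) If $r>1$ and $N=\lceil M^{1/(r-1)}\rceil$, there are priors with Bayes regret at least $(1-o(1))L/r$.*

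*(b) If $r>0$ and $N=1$, there are priors with Bayes regret at least $(1-o(1))L/(1+r)$.*

*Proof.* Take $t=\sqrt{2\log n}$ and $J=L$. Take $\nu=t/r$ in case (a) and $\nu=t/(1+r)$ in case (b). By (3.1),

$$\log(n\epsilon)=\tfrac12(t-\nu)^2+o(L),\qquad\log\Lambda=\tfrac12r\nu^2+o(L),$$

and $\epsilon\to0$.

A non-spike fires with probability at most $np_0\le1/t$. No spike fires with probability at most $e^{-J}$. With Lemma 3.1(b), the winning horse is a hidden spike that fires with probability $1-o(1)$.

An investor who knows $\theta$ can spread half of his wealth over the stables containing spikes, if there are any, and the rest over all stables. Thus

$$H(W\mid\theta)\le\log2+\log(1+n\epsilon)+o(L)=\tfrac12(t-\nu)^2+o(L).\tag{3.5}$$

For any rule and any $\ell>0$, the list $\mathcal L=\{w:\hat b_w(X)>e^{-\ell}\}$ has at most $e^\ell$ elements. Let $m_w$ be the sum of the $a_j$ over stable $w$. Lemma 3.1(a) gives

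$$P(W\in\mathcal L)\le o(1)+p_1\,\mathbb E\sum_{w\in\mathcal L}m_w.\tag{3.6}$$

If the right side tends to zero, then $\mathbb E[-\log\hat b_W(X)]\ge(1-o(1))\ell$. Fix a small $\eta>0$.

In case (a), $\Lambda=NM^{o(1)}$, and so

$$\mathbb Em_w^2\le N^2\epsilon^2+2N\epsilon^2\Lambda=(N\epsilon)^2M^{o(1)}.$$

By Cauchy–Schwarz and $p_1N\epsilon=J/M$, the last term of (3.6) is at most

$$p_1\big(e^\ell M\,\mathbb Em_1^2\big)^{1/2}\le(e^\ell/M)^{1/2}M^{o(1)}.$$

We may therefore take $\ell=(1-\eta)L$. The bound (3.5) equals $(1-r^{-1})L+o(L)$, so the regret is at least $(r^{-1}-\eta-o(1))L$.

In case (b), the last term of (3.6) is at most $2e^\ell\Lambda J/M$. We may take $\ell=\{1-r(1+r)^{-2}-\eta\}L$. The bound (3.5) equals $r^2(1+r)^{-2}L+o(L)$, so the regret is at least $\{(1+r)^{-1}-\eta-o(1)\}L$.

Now let $\eta\to0$. ∎

For large $r$ a Gaussian prior is more convenient.

**Lemma 3.4.** *For every $\eta\in(0,1)$ there are $d\ge2$ and $r_0$ such that, for all $r\ge r_0$, the Win market on $d$ horses has a prior with Bayes regret at least $(1-\eta)(\log d)/r$.*

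*Proof.* The winning probabilities $p_w(\theta)$ have bounded first and second derivatives, and $p_w(0)=1/d$. Let $\mathcal I=d\sum_w\nabla p_w(0)\nabla p_w(0)^{\mathsf T}$, and let $\mu_d$ be the expected maximum of $d$ independent standard normals. By symmetry,

$$\partial_wp_w(0)=\mathbb E_0[Y_w\mathbf 1\{W=w\}]=\mu_d/d,$$

so $\operatorname{tr}\mathcal I\ge\mu_d^2$.

Take $\theta=h/\sqrt r$ with $h\sim N(0,vI_d)$. Write $\sqrt rX=h+\xi$, where $\xi$ is standard normal, and let $\hat h=\mathbb E[h\mid h+\xi]$. The Bayes forecast is $\bar p=\mathbb E[p(\theta)\mid X]$. For fixed $(h,\xi)$, Taylor expansion gives

$$r\,D(p(\theta)\|\bar p)\to\tfrac12(h-\hat h)^{\mathsf T}\mathcal I(h-\hat h)\qquad\text{as } r\to\infty.$$

By Fatou's lemma, $r$ times the Bayes regret has lower limit at least $\frac12\mu_d^2\,v/(1+v)$. Since $\mu_d^2\sim2\log d$, it suffices to take $d$ and $v$ large. ∎

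## 4 Minimax upper bounds

### 4.1 One step of the iteration

For $\tau>1$, put $\alpha=1-1/\tau$ and define

$$Q_zF=\mathbb E\,F(z+\sqrt\alpha\,\xi),\qquad\xi\sim N(0,I_n).$$

If $Z\sim N(\theta,\tau^{-1}I_n)$, then $Q_ZF$ is unbiased for $\mathbb E_\theta F(Y)$.

Borell (1982) proved that the Gaussian noise operator with correlation $\rho$ satisfies $\|P_\rho F\|_q\ge\|F\|_p$ whenever $F\ge0$, $q<p<1$ and $\rho^2\le(1-p)/(1-q)$. Taking $\rho^2=1/\tau$ and $p=1-\rho^2(1-q)$, and letting $q\downarrow0$, gives the following form.

**Lemma 4.1 (Borell).** *For every $n$, every $\theta$ and every bounded measurable $F\ge0$,*

$$\mathbb E_\theta\log Q_ZF\ \ge\ \alpha^{-1}\log\mathbb E_\theta F(Y)^\alpha .$$

Discard any asset that vanishes almost everywhere, which can only decrease $L$. For a portfolio $b$ with positive entries, define

$$\Psi_z(b)_w=Q_z\Big(\frac{b_wg_w}{\langle b,g\rangle}\Big).\tag{4.1}$$

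This is again a portfolio with positive entries.

**Lemma 4.2.** *Fix $\theta$. Let $b^*$ maximize $G(\theta,\cdot)$, and put $H^*=H(b^*)$. For every $b$ with positive entries,*

$$\Delta(\theta,b)\le D(b^*\|b),\tag{4.2}$$

$$\mathbb E_\theta\,D(b^*\|\Psi_Z(b))\ \le\ D(b^*\|b)-\Delta(\theta,b)+\frac{H^*}{\tau-1}.\tag{4.3}$$

*Proof.* Since $G(\theta,b^*)$ is finite, $\langle b^*,g\rangle>0$ almost everywhere. All sums below run over the support of $b^*$. Put

$$f_w=\frac{b^*_wg_w}{\langle b^*,g\rangle},\qquad\Gamma=\frac{\langle b^*,g\rangle}{\langle b,g\rangle}.$$

Then $0\le f_w\le1$ and $\sum_wf_w=1$. The function $\Gamma$ is bounded, and $\mathbb E_\theta\log\Gamma=\Delta(\theta,b)$ is finite.

When $b_w^*>0$, the vector $(b^*+ue_w)/(1+u)$ is a portfolio for small $u$ of either sign. Differentiating its growth rate at $u=0$ gives

$$\mathbb E_\theta f_w=b^*_w .\tag{4.4}$$

By Jensen's inequality,

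$$-\log\Gamma\ \ge\ \log\sum_wf_w\frac{b_w}{b_w^*}\ \ge\ \sum_wf_w\log\frac{b_w}{b_w^*}.$$

Taking expectations and using (4.4) proves (4.2).

For (4.3), observe that $\Psi_z(b)_w=(b_w/b_w^*)\,Q_z(f_w\Gamma)$. By (4.4), $f_w/b_w^*$ is a probability density with respect to the law of $Y$. Apply in turn Lemma 4.1, the inequality $f_w^\alpha\ge f_w$, and Jensen's inequality under this density:

$$\mathbb E_\theta\log Q_Z(f_w\Gamma)\ \ge\ \frac1\alpha\log\mathbb E_\theta[f_w\Gamma^\alpha]\ \ge\ \frac1\alpha\log b_w^*+\frac{\mathbb E_\theta[f_w\log\Gamma]}{b_w^*}.$$

Multiply by $b_w^*$ and sum over $w$. Since $\sum_wf_w=1$,

$$\sum_wb_w^*\,\mathbb E_\theta\log\Psi_Z(b)_w\ \ge\ -D(b^*\|b)-\frac{H^*}\alpha+\Delta(\theta,b).$$

The left side equals $-H^*-\mathbb E_\theta D(b^*\|\Psi_Z(b))$, and $\alpha^{-1}-1=(\tau-1)^{-1}$. This proves (4.3). ∎

**Corollary 4.3.** *Let $Z_1,\dots,Z_K$ be independent $N(\theta,\tau^{-1}I_n)$ vectors. Let $b^0$ be uniform and $b^k=\Psi_{Z_k}(b^{k-1})$. Then*

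$$\sum_{k=0}^K\mathbb E_\theta\Delta(\theta,b^k)\ \le\ L-H^*+\frac{KH^*}{\tau-1}.\tag{4.5}$$

*Proof.* For $k<K$, apply (4.3) conditionally on $b^k$, which is independent of $Z_{k+1}$. For $k=K$, apply (4.2). The divergences have finite means by induction, so they telescope. Finally, $D(b^*\|b^0)\le L-H^*$. ∎

When $\tau=K+1$, the unknown entropy cancels from (4.5).

### 4.2 General markets

**Proposition 4.4.** *For every market and every $r>1$, $R(g,r)\le c_+(r)L\le L/\sqrt r$.*

*Proof.* For an integer $1\le K<r$, draw independent $\zeta_1,\dots,\zeta_K\sim N(0,(K/r)I_n)$ with average $\bar\zeta$. Set $Z_k=X+\zeta_k-\bar\zeta$. These vectors are jointly Gaussian and uncorrelated, each with law $N(\theta,(K/r)I_n)$.

Run the iteration with $\tau=r/K$, and put

$$\hat b^{(K)}(X)=\mathbb E\Big[\frac1{K+1}\sum_{k=0}^Kb^k\ \Big|\ X\Big].$$

Let $\hat b^{(0)}=b^0$. By convexity and (4.5), or by (4.2) when $K=0$,

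$$\mathbb E_\theta\Delta(\theta,\hat b^{(K)})\le\frac L{K+1}+\sigma_KH^*,\qquad\sigma_K=\frac{K(K+1)-r}{(K+1)(r-K)}.$$

Now take $K\ge1$ with $K(K-1)<r\le K(K+1)$. Then $K<r$ and $\sigma_{K-1}<0\le\sigma_K$. The rule

$$\hat b=\frac{\sigma_K\,\hat b^{(K-1)}-\sigma_{K-1}\,\hat b^{(K)}}{\sigma_K-\sigma_{K-1}}$$

is a convex combination in whose risk bound $H^*$ cancels. For every $\theta$, its regret is at most

$$\frac{\sigma_K/K-\sigma_{K-1}/(K+1)}{\sigma_K-\sigma_{K-1}}\,L=c_+(r)L.\tag{4.6}$$

With $x=\sqrt r$, the inequality $c_+(r)\le1/x$ is equivalent to

$$x(x-K)(x-K+1)+K(K-1)\ge0.$$

This is clear if $x\ge K$. Otherwise $K\ge2$ and $K-1<x<K$, so the first term is at least $-K/4$. ∎

### 4.3 Exclusive markets

**Proposition 4.5.** *For $r>1$, rule (1.1) has regret at most $L/r$ in every exclusive market.*

*Proof.* Take $\tau=r$ and $Z=X$, and write $q_w=Q_X\mathbf 1_{A_w}$. Lemma 4.1 gives $\alpha\,\mathbb E_\theta\log q_w\ge\log p_w(\theta)$. Hence

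$$\mathbb E_\theta D(p(\theta)\|\hat b)\le\mathbb E_\theta\log\sum_wq_w^\alpha\le(1-\alpha)L=L/r,$$

where the second inequality follows from Hölder's inequality and $\sum_wq_w=1$. ∎

**Proposition 4.6.** *For fixed $r>0$ and $M\to\infty$, the Win market has $R(g,r)\le L/(1+r)+O(\log L)$.*

*Proof.* Put $Y^*=\max_jY_j$ and $X^*=\max_jX_j$, and let $\psi$ be the standard Cauchy density. Forecast the pair $(W,Y^*)$ by the density

$$q(w,u\mid X)=\frac{\phi(u-X_w)}{\sum_j\phi(u-X_j)}\,\psi(u-X^*),$$

and bet according to its marginal in $w$.

The true density of $(W,Y^*)$ is $\phi(u-\theta_w)\prod_{j\ne w}\Phi(u-\theta_j)$, which is at most $\phi(u-\theta_w)$. By the data processing inequality, the regret is at most

$$\mathbb E\log\frac{\phi(Y^*-\theta_W)}{\phi(Y^*-X_W)}\ -\ \mathbb E\log\psi(Y^*-X^*)\ +\ \mathbb E\log\sum_j\phi(Y^*-X_j).\tag{4.7}$$

The first term equals $1/(2r)$, because $X$ is independent of $Y$. The second is $O(\log L)$ uniformly in $\theta$, because $|Y^*-X^*|\le\max_j|Y_j-X_j|$ has second moment $O(L)$.

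For the third term, put $\beta=r/(1+r)$. Then

$$\mathbb E\,\phi(u-X_j)=\sqrt\beta\,\phi\big(\sqrt\beta(u-\theta_j)\big)\le\phi(u-\theta_j)^\beta .$$

By the inequalities of Jensen and Hölder, the third term is at most

$$(1-\beta)L+\beta\log\mathbb E\sum_j\phi(Y^*-\theta_j).$$

For all real $u$ we have $\phi(u)\le(1+\sqrt{2L})\,\tilde\Phi(u)+1/M$. This follows from (3.1) on $[0,\sqrt{2L}]$ and is immediate elsewhere. Moreover,

$$\sum_j\tilde\Phi(Y^*-\theta_j)\le-\log\prod_j\Phi(Y^*-\theta_j).$$

The product is the distribution function of $Y^*$ evaluated at $Y^*$, so the right side has mean one. Thus $\mathbb E\sum_j\phi(Y^*-\theta_j)\le2+\sqrt{2L}$. Substitution in (4.7) completes the proof. ∎

## 5 Proofs of the theorems

By (4.2), the uniform portfolio has regret at most $L$. This gives the upper bounds in Theorems 1.1, 1.2 and 1.4 when $r\le1$, and in Theorem 1.3 when $T=1$.

*Proof of Theorem 1.1.* The upper bound is Proposition 4.4. The lower bound follows from Proposition 3.2, since $\eta$ is arbitrary and $\lambda(r)\sim r^{-1/2}$. ∎

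*Proof of Theorem 1.3.* For $T\ge2$, divide time into at most $\tau=\lceil\sqrt T\rceil$ consecutive blocks of length $\tau$, the last possibly shorter. Use $b^0$ during the first block. After block $k$, apply (4.1) with $Z_k$ equal to the mean of that block, and use $b^k$ during the next block.

Corollary 4.3 with $K=\tau-1$ gives $\sum_{k<\tau}\mathbb E_\theta\Delta(\theta,b^k)\le L$. Each $b^k$ is used at most $\tau$ times and $\Delta\ge0$, so the total regret is at most $\tau L$.

For the lower bound, use the market and prior of Proposition 3.2 with $r=T$. In each period the investor has fewer than $T$ observations. Giving him $T$ independent observations cannot increase his Bayes regret, and their mean is a sufficient statistic distributed as $X$. Every period therefore costs at least $(1-\eta-o(1))\lambda(T)L$. Finally, $T\lambda(T)\sim\sqrt T$. ∎

*Proof of Theorem 1.4.* The upper bound is Proposition 4.5. For the lower bound, fix $\eta$ and take $d$ and $r_0$ from Lemma 3.4.

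If $r\ge r_0$, bet on the list of winners of $k=\lfloor L/\log d\rfloor$ separate races of $d$ horses each. There are $d^k\le M$ outcomes. Under the product prior, the Bayes regret $H(W\mid X)-H(W\mid\theta)$ is additive over races. Hence

$$V_{\rm ex}(M,r)\ge(1-\eta)(L-\log d)/r\qquad\text{for all }r\ge r_0 .$$

If $r<r_0$, one of finitely many numbers $r_i=(1+\eta)^i$, $i\ge1$, satisfies $r\le r_i\le(1+\eta)\max(1,r)$. Monotonicity and Proposition 3.3(a) give

$$V_{\rm ex}(M,r)\ge V_{\rm ex}(M,r_i)\ge(1-o(1))L/r_i,$$

uniformly over these $r$. Let $M\to\infty$ and then $\eta\to0$. ∎

*Proof of Theorem 1.2.* The upper bound is Proposition 4.4. The lower bound follows from Proposition 3.2, Theorem 1.4 and $V\ge V_{\rm ex}$.

For $1<r\le2$ we have $K=1$ and $c_+(r)=1/r$. At $r=K(K+1)$ we have $c_+(r)=\lambda(r)=1/(K+1)$. In general, (4.6) shows that $c_+(r)\le1/K$, while $\lambda(r)\ge1/(K+1)$. This gives the factor $1+1/K$ stated after the theorem. ∎

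*Proof of Theorem 1.5.* Combine Propositions 3.3(b) and 4.6. ∎

## Discussion

**Regression and curves.** Suppose that $X\sim N(A\theta,\sigma_p^2I)$ and $Y\sim N(B\theta,\sigma_f^2I)$, with known designs and variances. Suppose also that

$$r\,\sigma_f^{-2}B^{\mathsf T}B\preceq\sigma_p^{-2}A^{\mathsf T}A .$$

Then $B=CA$ for a matrix $C$ with $\|C\|_{\rm op}^2\le\sigma_f^2/(r\sigma_p^2)$. Adding independent Gaussian noise to $CX/\sigma_f$ produces an $N(B\theta/\sigma_f,r^{-1}I)$ vector. The upper bounds of Theorems 1.1, 1.2 and 1.4 therefore hold in this model. In particular, they cover path-dependent payoffs along a curve whose past and future are sampled on the same finite grid, with no smoothness assumption on the mean curve.

**The role of the Gaussian observations.** Suppose instead that only $r$ past outcomes of an arbitrary law on $M$ labels are recorded, with $\log r=o(L)$. Let the law be uniform on a random set of $k=\lceil rL\rceil$ labels.

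Given the past, the next label is new with probability at least $1-1/L$, and it is then uniform on at least $M-r$ labels. The Bayes regret is at least

$$(1-1/L)\log(M-r)-\log k=(1-o(1))L.$$

In the worst case such a record is useless to first order. A record of the Gaussian vectors that determine the outcomes reduces the regret to at most $L/r$.

**What remains open.** Our results assume a known covariance, and the sharp constant in Theorem 1.1 is proved only for $\log r=o(\log M)$. The limit of $V(M,r)/\log M$ is undetermined for fixed $r>2$ not of the form $K(K+1)$. At $r=4$, for example, Theorem 1.2 places all limit points between $0.390$ and $0.417$.
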